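# Linear separation and approximation by hyperplanes through data points: beyond concave functions of distances

Claude

*Autonomous unpublished manuscript*

**Abstract** Plastria and Carrizosa proved that, when misclassified points are charged concave functions of their distances, some optimal separating hyperplane contains $d$ affinely independent data points. We drop the concavity assumption. Costs need only be nondecreasing, left-continuous and zero exactly at zero, and be taken from a family closed under rescaling of argument and value. For every such family and every norm we determine the worst-case ratio, over data spanning $\mathbb R^d$, between the best hyperplane through $d$ affinely independent data points and the optimum. It equals one exactly for concave costs, $(d+1)^{p-1}$ for $p$-th powers with $p\ge1$, and $d+1$ for the Huber, Tukey and Cauchy costs. For $1\le p\le2$ we also find the ratio when fewer points are required. The upper bounds carry over to the approximation problem. There, however, concavity is not necessary for ratio one: we characterize the families with this property by a mean value inequality, which some nowhere concave costs satisfy.

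**Keywords** Linear separation · Linear approximation · Distance minimization · Finite dominating set

**Mathematics Subject Classification** 90B85 · 90C26 · 62H30

## 1 Nonconcave distance functions

Let $A,B$ be nonempty finite data sets in $\mathbb R^d$, $d\ge1$. Points may be repeated and may occur in both sets; each occurrence counts as a data point. We assume throughout that the data affinely span $\mathbb R^d$, which is automatic when $A,B$ are not linearly separable.

A nonconstant affine function $h(x)=\langle u,x\rangle-\beta$ classifies $a\in A$ correctly if $h(a)\ge0$, and $b\in B$ if $h(b)\le0$. Fix a norm $\gamma$ with dual $\gamma^\circ$, and write $\|h\|=\gamma^\circ(u)$. The distances of the points to their correct halfspaces are

$$D_a(h)=\frac{(-h(a))^+}{\|h\|},\qquad D_b(h)=\frac{(h(b))^+}{\|h\|},$$

see Mangasarian (1999). Given a cost function $f_x$ for each data point, the separation problem is

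$$\min_h\ F(h)=\sum_x f_x(D_x(h)).\tag{1}$$

The *rank* of $h$ is the largest number of affinely independent data points at which it vanishes, and $h$ is *elemental* if its rank is $d$. Up to positive multiples there are finitely many elemental functions. Let $F_k$ be the least value of $F$ over functions of rank at least $k$. Thus $F_0$ is the optimal value and $F_d$ is the best elemental value.

For linear costs $F_d=F_0$ (Carrizosa and Plastria 2008). Theorem 3 of Plastria and Carrizosa (2014) extends this *localization property* to all concave costs. It does not cover squared distances or the usual robust costs, which are quadratic near zero.

For such costs, bounds are known in related two-sided problems, where a $k$-dimensional subspace is to be spanned by data points. For squared Euclidean distances the sharp factor is $k+1$ (Deshpande et al. 2006); see Dereziński and Warmuth (2018) for regression. For $p$-th powers of Euclidean distances Deshpande and Varadarajan (2007) gave $(k+1)^p$. For $p$-th powers of $\ell_p$ distances Dan et al. (2019) obtained $k+1$ when $1\le p\le2$, and $(k+1)^{p-1}$ when $p\ge2$, the latter being sharp for infinitely many $k$. These results allow any codimension, and affine hyperplanes correspond to $k=d$. For more general costs, Jubran et al. (2019) approximate all residuals of a constrained regression within a factor $4^{d-1}$. Song et al. (2019) identify approximate monotonicity and an approximate triangle inequality as the conditions for column selection, without sharp constants.

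We work with the set $\mathcal M$ of nondecreasing left-continuous functions $f:\mathbb R_+\to\mathbb R_+$ that vanish exactly at $0$. A *cost family* is a nonempty set $\mathcal G\subset\mathcal M$ that contains, with $f$, all functions $t\mapsto wf(ct)$ for $w,c>0$. Examples are the family generated in this way by one function, and

$$\mathcal F_p=\{f\in\mathcal M: f(t)=\phi(t^p)\text{ with }\phi\text{ concave}\},\qquad p\ge1 .$$

The class of Plastria and Carrizosa (2014) is $\mathcal F_1$ together with the zero function, whose inclusion affects none of our upper bounds.

All the minima $F_k$ are attained. Indeed, $F$ is lower semicontinuous, and a hyperplane missing the convex hull of the data can be translated until it touches the hull without increasing any $D_x$. So we minimize over a compact set.

Our aim is to replace the concavity hypothesis by an exact constant. Section 2 determines the worst value of $F_d/F_0$ for every cost family, as a quantity involving neither the data nor the norm. Section 3 evaluates it and shows that concavity is necessary for the localization property in (1). Section 4 shows that for approximation the property holds for a strictly larger class of costs, and characterizes that class.

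## 2 The price of localization

Let $\Delta$ be the set of probability vectors indexed by $0,\dots,d$, and $\Delta_+$ the subset of those with positive entries. Two lemmas are required. The first uses the sign cells of Plastria and Carrizosa (2014) and a conformal decomposition in the sense of Rockafellar (1969).

**Lemma 1** *For every nonconstant affine $h$ there are elemental functions $g_0,\dots,g_d$, not necessarily distinct, and $\lambda\in\Delta_+$ such that*

$$\sum_j\lambda_jD_x(g_j)\le D_x(h)\qquad\text{for every data point }x.$$

*Proof* Assume $\|h\|=1$. Let $C$ be the cone of affine functions that are $\ge0$ at the data points where $h\ge0$, and $\le0$ at those where $h\le0$. It is polyhedral and lies in a space of dimension $d+1$. It is pointed because the data span $\mathbb R^d$.

By Carathéodory's theorem $h=g_0+\dots+g_d$, where each $g_j\ne0$ lies on an extreme ray of $C$; if fewer terms suffice, we split one of them. On an extreme ray $d$ linearly independent constraints are active. So $g_j$ vanishes at $d$ affinely independent data points and, being nonzero, is nonconstant.

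Put $N=\sum_j\|g_j\|\ge1$ and $\lambda_j=\|g_j\|/N$. At a data point no two of the $g_j$ have opposite signs, hence

$$D_x(h)=\sum_j\|g_j\|D_x(g_j)=N\sum_j\lambda_jD_x(g_j).\qquad\square$$

The second lemma provides, for any norm, a nearly flat simplex. Such simplices also underlie the lower bounds of Deshpande et al. (2006) and Dan et al. (2019).

**Lemma 2** *For $0<\varepsilon<1$ there are a basis $h_0,\dots,h_d$ of the affine functions and nonzero numbers $c_0,\dots,c_d$ such that*

1. *$\|h_j\|=1$ for all $j$, and $\|\sum_j\lambda_jh_j\|\ge1-\varepsilon$ for all $\lambda\in\Delta$;*
2. *for every $r\in\mathbb R^{d+1}$ with $\langle c,r\rangle\ne0$ there is a point $x(r)$ with $h_j(x(r))=r_j/\langle c,r\rangle$ for all $j$.*

*Proof* Fix $u$ with $\gamma^\circ(u)=1$. Choose $u_0,\dots,u_d$ with $\gamma^\circ(u_j)=1$ and $\gamma^\circ(u_j-u)\le\varepsilon$, any $d$ of which are linearly independent. Then $\sum_j c_ju_j=0$ with all $c_j\ne0$. Choose $\beta_j$ with $\sum_j c_j\beta_j=-1$, and set $h_j=\langle u_j,\cdot\rangle-\beta_j$.

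We have $\sum_j c_jh_j=1$, so the $h_j$ span all affine functions. Assertion 1 follows from the triangle inequality. The affine map $x\mapsto(h_j(x))_j$ is injective with values in the hyperplane $\{r:\langle c,r\rangle=1\}$, and hence onto it. This gives assertion 2. $\square$

Let $x_0,\dots,x_d$ be the points $x(r)$ obtained from the unit vectors $r$. They are affinely independent, and

$$h(x_j)=z_j/c_j\qquad\text{for }h=\textstyle\sum_k z_kh_k.\tag{2}$$

We now define the constant. For $\lambda\in\Delta_+$, let $\rho(\lambda)$ be the infimum of those $R$ for which some $\pi\in\Delta$ satisfies

$$\sum_{j=0}^d\pi_jf(s_j)\le R\,f(\langle\lambda,s\rangle)\qquad\forall f\in\mathcal G,\ \forall s\in\mathbb R^{d+1}_+ ,\tag{3}$$

with $\inf\emptyset=\infty$. Set

$$\rho_d=\rho_d(\mathcal G)=\sup_{\lambda\in\Delta_+}\rho(\lambda).$$

Constant vectors $s$ show that $\rho_d\ge1$.

**Theorem 3** *Let $\mathcal G$ be any cost family and $\gamma$ any norm on $\mathbb R^d$.*

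1. *If $\rho_d<\infty$, every instance of (1) with costs in $\mathcal G$ satisfies $F_d\le\rho_dF_0$.*
2. *For every $0<R<\rho_d$ there is an instance with costs in $\mathcal G$, not linearly separable, for which $F_d>RF_0$.*

*Proof* 1. Apply Lemma 1 to an optimal $h$. For $R>\rho_d$ choose $\pi$ satisfying (3) for the resulting $\lambda$. Since the costs are nondecreasing,

$$F_d\le\sum_j\pi_jF(g_j)\le R\sum_xf_x\Big(\sum_j\lambda_jD_x(g_j)\Big)\le RF_0 .$$

Now let $R\downarrow\rho_d$.

2. Choose $\lambda\in\Delta_+$ with $\rho(\lambda)>R$. Every $\pi\in\Delta$ violates (3) for some pair $(f,s)$ with $s\ne0$, and each pair does so on an open subset of $\Delta$. By compactness finitely many pairs $(f_i,s^i)$ suffice. Apply the minimax theorem to the matrix with entries $f_i(s^i_j)-Rf_i(\langle\lambda,s^i\rangle)$. It yields a nonnegative combination of the rows with all entries positive. Discarding rows of weight zero and absorbing the other weights into the $f_i$, we get

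$$\sum_if_i(s^i_j)>R\sum_if_i(\langle\lambda,s^i\rangle),\qquad j=0,\dots,d .$$

By left continuity there is $0<\varepsilon<1/2$ such that

$$\sum_if_i\big((1-2\varepsilon)s^i_j\big)>R\sum_if_i(\langle\lambda,s^i\rangle),\qquad j=0,\dots,d .\tag{4}$$

Take the basis of Lemma 2 for this $\varepsilon$. For each $i$ choose $r^i$ with

$$r^i_j>(1-2\varepsilon)s^i_j\ \ \forall j,\qquad\langle\lambda,r^i\rangle<(1-\varepsilon)\langle\lambda,s^i\rangle,\qquad\tau_i:=\langle c,r^i\rangle\ne0 .$$

This is possible because the first two conditions define a nonempty open set. Note that all $r^i_j$ are positive.

The instance has two kinds of points.

- The point $x_j$ belongs to $A$ if $c_j>0$, and to $B$ otherwise. Its cost is $Wf$, for a fixed $f\in\mathcal G$ and a large $W$.
- The point $y_i=x(r^i)$ belongs to $B$ if $\tau_i>0$, and to $A$ otherwise. Its cost is $t\mapsto f_i(|\tau_i|t)$.

Let $h=\sum_j z_jh_j$ be nonconstant. By (2), it classifies all the $x_j$ correctly if and only if $z\ge0$. In that case it misclassifies every $y_i$, and

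$$F(h)=\sum_if_i\big(\langle z,r^i\rangle/\|h\|\big).\tag{5}$$

In particular the data are not separable. Taking $z=\lambda$ gives $F_0\le\sum_if_i(\langle\lambda,s^i\rangle)$, whatever the value of $W$.

An elemental $h$ with $z\ge0$ vanishes at no $y_i$. It therefore vanishes at $d$ of the $x_j$, and is a positive multiple of some $h_j$. By (4) and (5) its value exceeds $RF_0$. Each of the finitely many other elemental halfspaces misclassifies some $x_j$, so its value also exceeds $RF_0$ once $W$ is large. $\square$

For concave costs, Jensen's inequality gives (3) with $\pi=\lambda$ and $R=1$, and we recover the theorem of Plastria and Carrizosa (2014). In general, enumeration of the elemental halfspaces solves (1) within the factor $\rho_d$. For $n$ data points and fixed $d$ this takes $O(n^{d+1})$ cost evaluations.

## 3 Explicit values

For $0<v\le1$ and integers $n\ge1$ define, with $1/0=\infty$,

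$$\eta(v)=\inf_{f\in\mathcal G,\ t>0}\frac{f(vt)}{f(t)},\qquad
\sigma_d=\sup_{\lambda\in\Delta_+}\frac1{\sum_j\eta(\lambda_j)},\qquad
\Gamma(n)=\max_{m=1,\dots,n}\frac1{m\,\eta(1/m)} .$$

**Theorem 4** *Let $\mathcal G$ be a cost family.*

1. *One has $\rho_d\ge\sigma_d$, with equality if all $f\in\mathcal G$ are convex.*
2. *If $\mathcal G\subset\mathcal F_p$, then $\rho_d\le(d+1)^{p-1}$. If moreover $f(t)/t^p$ has a finite positive limit at $0$ for some $f\in\mathcal G$, then $\rho_d=\sigma_d=(d+1)^{p-1}$.*
3. *Always $\Gamma(d+1)\le\rho_d\le3\,\Gamma(2d)$. In particular, $\rho_d<\infty$ if and only if $f(2t)\le Kf(t)$ for some $K$, all $f\in\mathcal G$ and all $t$.*

*Proof* When verifying (3) we write $t=\langle\lambda,s\rangle$, and may assume $t>0$.

1. Taking for $s$ the multiples of a unit vector in (3) gives $\pi_j\le R\,\eta(\lambda_j)$. Summing over $j$ gives $\rho_d\ge\sigma_d$.

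Now let $f$ be convex. The numbers $\theta_j=\lambda_js_j/t$ sum to one, and

$$\eta(\lambda_j)f(s_j)\le\theta_j\,\eta(\lambda_j)f(t/\lambda_j)\le\theta_jf(t).$$

If $\sigma_d<\infty$, then (3) holds with $R=\sigma_d$ and $\pi_j$ proportional to $\eta(\lambda_j)$.

2. Take $\pi_j$ proportional to $\lambda_j^p$, in analogy with the weights of Dan et al. (2019). We have $\sum_j(\lambda_js_j)^p\le t^p$ and $\sum_j\lambda_j^p\ge(d+1)^{1-p}$, so $\sum_j\pi_js_j^p\le(d+1)^{p-1}t^p$. For $f(t)=\phi(t^p)$, concavity and $\phi(0)=0$ give

$$\sum_j\pi_jf(s_j)\le\phi\big((d+1)^{p-1}t^p\big)\le(d+1)^{p-1}f(t).$$

Under the additional hypothesis $\eta(v)\le v^p$, and the uniform $\lambda$ gives $\sigma_d\ge(d+1)^{p-1}$.

3. For $m\le d+1$, split the indices into $m$ nonempty blocks, and let $\lambda$ give mass $1/m$ to each. Any $\pi$ gives mass at least $1/m$ to some block. Testing (3) on multiples of the indicator of that block gives $1/m\le R\,\eta(1/m)$. This is the lower bound.

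For the upper bound, at most $d$ entries of $\lambda$ are smaller than $1/(2d)$, and their sum is at most $1/2$. Let $\pi$ be $\lambda$ conditioned on the other indices, so that $\pi_j\le2\lambda_j$. For these indices $m=\max\{1,\lceil s_j/t\rceil\}$ is at most $2d$, and

$$f(s_j)\le f(mt)\le m\,\Gamma(2d)f(t)\le(1+s_j/t)\,\Gamma(2d)f(t).$$

Averaging with the weights $\pi_j$ gives (3) with $R=3\Gamma(2d)$.

Finally, $\eta$ is nondecreasing and $\eta(vv')\ge\eta(v)\eta(v')$. So both bounds are finite exactly when $\eta(1/2)>0$. $\square$

Theorem 4 gives the following values for families generated by one function.

| Cost $f(t)$ | $\rho_d$ |
|---|---|
| concave | $1$ |
| $t^p$, $p\ge1$ | $(d+1)^{p-1}$ |
| Huber: $t^2$ for $t\le1$, and $2t-1$ beyond | $d+1$ |
| Tukey: $1-((1-t^2)^+)^3$ | $d+1$ |
| Cauchy: $\ln(1+t^2)$ | $d+1$ |
| $\max\{t,\,Kt-K+1\}$, $K\ge1$ | $(Kd+1)/(d+1)$ |
| $e^t-1$ | $\infty$ |

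In the sixth row $\eta(v)=v/(K-(K-1)v)$ is convex, so the uniform $\lambda$ is extremal.

Ratio one is impossible without concavity, even when all points carry the same cost. To see this, choose coordinates in which the last coordinate function has $\|\cdot\|=1$. Let $e_1,\dots,e_d$ be the unit vectors, and for $M>0$ put $q_k=Me_k$, $k<d$. Let $\ell_\theta$ be the affine function with

$$\ell_\theta(q_k)=0\quad(k<d),\qquad\ell_\theta(te_d)=t-\theta\quad(t\in\mathbb R).\tag{6}$$

Then $\|\ell_0\|=1$, and $\|\ell_\theta\|\to1$ as $M\to\infty$. For $\theta\ne0$, an affine function vanishing at all the $q_k$ and at $\theta e_d$ is a multiple of $\ell_\theta$.

**Proposition 5** *If $f\in\mathcal M$ is not concave, then for every $d$ and $\gamma$ there is a nonseparable instance with all $f_x=f$ and $F_d>F_0$. Hence $\rho_d(\mathcal G)=1$ if and only if $\mathcal G\subset\mathcal F_1$.*

*Proof* A nondecreasing function that is midpoint concave on $(0,\infty)$ is concave on $\mathbb R_+$. So there are $0<\delta<t$ with $f(t-\delta)+f(t+\delta)>2f(t)$.

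Let $A$ contain $-te_d$ once, and $W$ copies of $\delta e_d$ and of each $q_k$. Let $B$ contain $te_d$ once, and $W$ copies of $-\delta e_d$ and of each $q_k$. A separating function would vanish on the last axis and at all the $q_k$, so none exists. Also $F(\ell_0)=2f(t)$.

An elemental function that classifies the repeated points correctly is a positive multiple of $\ell_\delta$ or $\ell_{-\delta}$. By lower semicontinuity of $f$, both have value larger than $2f(t)$ when $M$ is large. Fix such an $M$. All other elemental functions have value larger than $2f(t)$ when $W$ is large. $\square$

The loss decreases if the hyperplane has to contain fewer points. We use the familiar reduction of norm distances to distances along one direction (see Martini and Schöbel 1998).

**Lemma 6** *Let $\|h\|=1$, let $h$ have rank $j<d$, and let $Z$ be the set of data points where it vanishes. There is a linear space $V$ of dimension $d-j$, consisting of affine functions vanishing on $Z$, such that $\|h+g\|\ge1$ for all $g\in V$.*

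*Proof* Choose $e$ with $\gamma(e)=1=\langle\nabla h,e\rangle$. The affine functions vanishing on $Z$ form a space of dimension $d+1-j$ containing $h$. Let $V$ be its subspace defined by $\langle\nabla g,e\rangle=0$. Then $\|h+g\|\ge\langle\nabla(h+g),e\rangle=1$. $\square$

**Theorem 7** *Let $1\le p\le2$ and $1\le k\le d$. Every instance with costs in $\mathcal F_p$ satisfies*

$$F_k\le\Big(\frac{d+1}{d+1-k}\Big)^{p-1}F_0 .$$

*For every norm this constant is best possible, already for $A=B$ and costs that are multiples of $t^p$.*

*Proof* It suffices to prove $F_{j+1}\le(1+1/m)^{p-1}F_j$ for $j<d$, where $m=d-j$, since the product of these factors telescopes. Let $h$ attain $F_j$, with $\|h\|=1$. We may assume that its rank is exactly $j$.

Take $Z$ and $V$ from Lemma 6. For data points $x\notin Z$ put $\xi_g(x)=g(x)/h(x)$, and let

$$P=\{g\in V:\xi_g(x)\ge-1\ \ \forall x\notin Z\}.$$

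This polyhedron is a neighbourhood of $0$ in $V$. For $g$ on its boundary, $h+g$ has rank at least $j+1$.

For $g\in P$, points classified correctly by $h$ remain so, and the others satisfy $D_x(h+g)\le(1+\xi_g(x))D_x(h)$. For each of the latter write $f_x(t)=\phi_x(t^p)$, $v_x=D_x(h)^p$ and $\omega_x=v_x\phi_x'(v_x)$, using the right derivative. Concavity gives $0\le\omega_x\le\phi_x(v_x)$ and

$$F(h+g)\le F(h)+\sum_x\omega_x\big((1+\xi_g(x))^p-1\big),\qquad g\in P.\tag{7}$$

Since $F(h+g)\ge F_j=F(h)$, the right-hand side is minimal at $g=0$. Thus $\sum_x\omega_x\xi_g(x)=0$ for all $g\in V$.

Suppose that $\sum_x\omega_x\xi_g(x)^2=0$ for some $g\ne0$. As $g$ does not vanish on all the data, some multiple of it lies on the boundary of $P$. Then (7) gives $F_{j+1}\le F_j$.

Otherwise, let $\mathbb E$ denote the average with weights proportional to $\omega_x$. Then $\mathbb E\,\xi_g\xi_{g'}$ is an inner product on $V$, and we apply the usual leverage argument. For an orthonormal basis $g_1,\dots,g_m$, the function $K=\sum_l\xi_{g_l}^2$ has mean $m$, so $K(x)\ge m$ for some $x$. The function

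$$g=-\frac1{K(x)}\sum_l\xi_{g_l}(x)\,g_l$$

satisfies $\xi_g(x)=-1$ and $\mathbb E\,\xi_g^2\le1/m$. Hence $\tau g$ lies on the boundary of $P$ for some $0<\tau\le1$. For $Y=1+\tau\xi_g\ge0$, Hölder's inequality gives

$$\mathbb EY^p\le(\mathbb EY)^{2-p}(\mathbb EY^2)^{p-1}\le(1+1/m)^{p-1}.$$

The required bound follows from (7) and $\sum_x\omega_x\le F(h)$.

For sharpness take $A=B=\{x_0,\dots,x_d\}$ from Lemma 2, with costs $(|c_j|t)^p$. By (2), $h=\sum_j z_jh_j$ has value $\sum_j|z_j|^p/\|h\|^p$, and $\|h\|\le\sum_j|z_j|$. If $k$ of the $z_j$ vanish, this value is at least $(d+1-k)^{1-p}$. The uniform $z$ gives $F_0\le(1-\varepsilon)^{-p}(d+1)^{1-p}$. Let $\varepsilon\downarrow0$. $\square$

## 4 Application to approximation

For $A=B=X$, with the same cost on both copies of each point, (1) becomes

$$\min_h\ F(h)=\sum_{x\in X}f_x\big(|h(x)|/\|h\|\big).\tag{8}$$

**Corollary 8** *For costs in $\mathcal G$ and any norm, the worst value of $F_d/F_0$ in (8) lies between $\sigma_d$ and $\rho_d$. It therefore equals $\rho_d$ for convex families, and for all the families in the table. Theorem 7 and its sharpness also hold for (8).*

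*Proof* Only the lower bound $\sigma_d$ is new. Fix $\lambda\in\Delta_+$ and $\delta>0$. By rescaling, there are $f_j\in\mathcal G$ with $f_j(1)=1$ and $f_j(\lambda_j)\le\eta(\lambda_j)+\delta$. Choose $\varepsilon$ with $f_j(1-\varepsilon)\ge1-\delta$ for all $j$.

Take $X=\{x_0,\dots,x_d\}$ from Lemma 2, with costs $f_j((1-\varepsilon)|c_j|t)$. The elemental functions are the multiples of the $h_j$, so $F_d\ge1-\delta$. The function $\sum_j\lambda_jh_j$ gives $F_0\le\sum_j\eta(\lambda_j)+(d+1)\delta$. Let $\delta\downarrow0$. $\square$

The examples of Theorem 3 and Proposition 5 use heavy points that cost nothing on one side. No such points exist in (8), and the condition for exact localization turns out to be weaker.

**Theorem 9** *For a cost family $\mathcal G$, a dimension $d$ and a norm $\gamma$, the following are equivalent.*

1. *Every instance of (8) with costs in $\mathcal G$ has an elemental optimal solution.*
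2. *For every nonempty finite list of $f_i\in\mathcal G$ and $\theta_i\in\mathbb R$, the function $\Phi(\theta)=\sum_if_i(|\theta-\theta_i|)$ attains its minimum at one of the $\theta_i$.*
3. *There is a probability measure $\mu$ on $[1,\infty)$ such that*

$$\int\frac{f(t+ry)+f(|t-ry|)}2\,d\mu(y)\le f(t)\qquad\forall f\in\mathcal G,\ \ 0<r\le t.\tag{9}$$

Concavity is the case in which $\mu$ is the unit mass at $1$. The passage from (9) to assertion 2 is a maximum principle of the kind used in potential theory (Landkof 1972).

*Proof* The function $\Phi$ is lower semicontinuous. It is nonincreasing to the left of $\min\theta_i$ and nondecreasing to the right of $\bar\theta=\max\theta_i$. So it attains its minimum between these two values.

*2 implies 1.* Let $h$ be an optimal solution of largest rank, with $\|h\|=1$. If the rank is less than $d$, take $0\ne g\in V$ from Lemma 6. Then

$$F(h+\theta g)\le\sum_xf_x(|h(x)+\theta g(x)|),$$

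with equality at $\theta=0$. Up to an additive constant, the right-hand side is a function $\Phi$ built on the numbers $-h(x)/g(x)$ with $g(x)\ne0$. At least one such $x$ exists, since $X$ spans $\mathbb R^d$. By 2, one of these numbers yields an optimal solution. It vanishes on $Z$ and at a point outside the affine hull of $Z$, a contradiction.

*1 implies 2.* Suppose 2 fails. After a translation, $\Phi(0)<\Phi(\theta_l)$ for all $l$. The $\theta_l$ are then nonzero and not all equal.

With the notation of (6), let $X$ consist of the points $\theta_ie_d$ with costs $f_i$, and the points $q_k$ with cost $Wf_1$. This set spans $\mathbb R^d$, and $F(\ell_0)=\Phi(0)$. An elemental function vanishing at all the $q_k$ is a multiple of some $\ell_{\theta_l}$, and

$$\liminf_{M\to\infty}F(\ell_{\theta_l})\ge\Phi(\theta_l)>\Phi(0).$$

Taking first $M$ and then $W$ large, we obtain an instance without an elemental optimum.

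*3 implies 2.* Let $\theta^*$ be the largest minimizer of $\Phi$ not exceeding $\bar\theta$. Suppose that $r=\min_i|\theta^*-\theta_i|>0$. Summing (9) over $i$ gives

$$\int\frac{\Phi(\theta^*+ry)+\Phi(\theta^*-ry)}2\,d\mu(y)\le\Phi(\theta^*).$$

So $\theta^*+ry$ is a minimizer for some $y\ge1$. Then $\min\{\theta^*+ry,\bar\theta\}>\theta^*$ is one as well, a contradiction.

*2 implies 3.* For $f\in\mathcal G$ and $t\ge1$, define on the compact space $[1,\infty]$

$$\psi_{f,t}(y)=\tfrac12\big(f(t+y)+f(|t-y|)\big),\qquad\psi_{f,t}(\infty)=\sup f .$$

This function is nonnegative and lower semicontinuous. Hence the probability measures satisfying $\int\psi_{f,t}\,d\mu\le f(t)$ form a closed subset of the weakly compact set of all probability measures on $[1,\infty]$.

These subsets have the finite intersection property. Indeed, take finitely many pairs $(f_i,t_i)$ and a probability vector $w$. Apply 2 to the points $\pm t_i$ with costs $w_if_i$, omitting zero weights. The resulting $\Phi$ is even, so comparison with $\Phi(0)$ gives an index $l$ with

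$$\sum_iw_i\psi_{f_i,t_i}(t_l)\le\sum_iw_if_i(t_i).$$

By the minimax theorem, some probability measure on the points $t_l$ satisfies all these finitely many inequalities. Compactness now gives one $\mu$ valid for all pairs $(f,t)$.

If $\mu(\{\infty\})<1$, condition $\mu$ on $[1,\infty)$. The inequalities persist because $\psi_{f,t}(\infty)\ge f(t)$. If $\mu(\{\infty\})=1$, then $\sup f\le f(1)$ for all $f\in\mathcal G$. By rescaling, every $f$ is then constant on $(0,\infty)$, and the unit mass at $1$ will do. Finally, the inequality for the function $f(r\,\cdot)$ at the point $t/r$ is (9). $\square$

When $d\ge2$ and $\mathcal G$ is generated by one function $f$, condition (9) is already necessary for the instances in which every point has cost $f$. To see this, write $f_i=w_if(c_i\,\cdot)$ in the proof that 1 implies 2. The inequalities there are strict, so the $w_i$ may be taken to be integers. Replace $\theta_ie_d$ by $w_i$ copies of $(1-c_i)q_1+c_i\theta_ie_d$, where $\ell_\theta$ takes the value $c_i(\theta_i-\theta)$, and repeat each $q_k$ many times.

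If $f(t)/t$ has a finite positive limit at $0$ for some $f\in\mathcal G$, then (9) forces concavity. Indeed, letting $r=t\downarrow0$ and using Fatou's lemma gives $\int y\,d\mu\le1$, so $\mu$ is the unit mass at $1$. With a cusp at zero the situation is different.

**Proposition 10** *There is a continuous, strictly increasing $f\in\mathcal M$ that is concave on no interval and whose family satisfies the conditions of Theorem 9.*

*Proof* Let $\chi(v)=\sum_{n\ge0}2^{-15n/8}\sin(2^nv)$. Its derivative $\chi'(v)=\sum_{n\ge0}2^{-7n/8}\cos(2^nv)$ is a Weierstrass function. It is bounded, Hölder continuous with exponent $7/8$, and has a finite derivative at no point (Hardy 1916). Put

$$f(t)=\sqrt t\,\big(1+\epsilon\chi(\ln t)\big),\qquad f(0)=0 .$$

For small $\epsilon>0$ we have $f'>0$ on $(0,\infty)$. As $f'$ is nowhere differentiable, it is monotone on no interval, by Lebesgue's theorem. So $f$ is concave on no interval.

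Consider the fractional Laplacian, up to a constant factor,

$$Lf(t)=\int_0^\infty\big(f(t+y)+f(|t-y|)-2f(t)\big)\,y^{-11/4}\,dy,\qquad t>0 .$$

Substituting $y=tv$ gives $Lf(t)=t^{-5/4}(J+\epsilon J_t)$. Here $J$ and $J_t$ are the values at $1$ of $L$ applied to $\sqrt v$ and to $Q_t(v)=\sqrt v\,\chi(\ln t+\ln v)$, respectively.

The expression $\sqrt{1+v}+\sqrt{|1-v|}-2$ is at most $-v^2/4$ for $v\le1$, and at most $2\sqrt v-2$ for $v\ge1$. Therefore

$$J\le-\frac14\int_0^1v^{-3/4}\,dv+2\int_1^\infty\big(v^{-9/4}-v^{-11/4}\big)\,dv=-\frac{19}{35}.$$

On $[1/2,3/2]$ the derivative $Q_t'$ is Hölder continuous with exponent $7/8$, uniformly in $t$. Hence $|Q_t(1+v)+Q_t(|1-v|)-2Q_t(1)|$ is at most $Cv^{15/8}$ for $v\le1/2$, and at most $C\sqrt v$ for $v\ge1/2$, with $C$ independent of $t$. All the integrals thus converge absolutely, and $\sup_t|J_t|<\infty$.

For small $\epsilon$ it follows that $Lf<0$ on $(0,\infty)$. The same holds for every $wf(c\,\cdot)$, whose image under $L$ is $wc^{7/4}(Lf)(c\,\cdot)$. If a function $\Phi$ built from these costs had a minimizer $\theta^*$ different from all the $\theta_i$, we would get

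$$0\le\int_0^\infty\big(\Phi(\theta^*+y)+\Phi(\theta^*-y)-2\Phi(\theta^*)\big)y^{-11/4}\,dy=\sum_iLf_i(|\theta^*-\theta_i|)<0 .$$

So assertion 2 of Theorem 9 holds. $\square$

For this cost, an optimal approximating hyperplane through $d$ affinely independent data points exists in every dimension and for every norm. By Proposition 5, the corresponding statement for separation is false.

Two questions remain open here: the exact ratio for (8) in the cases not settled by Corollary 8 or Theorem 9, and the constant of Theorem 7 for $p>2$ and $k<d$.
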